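# The Value of the Data in Predicting Ordered Random Effects

Claude

*Autonomous unpublished manuscript*

*Abstract:* In a simple small area model with known distributions, observing $m$ areas lowers the total quadratic risk of predicting the random effects by an amount proportional to $m$. We ask how much it lowers the risk of predicting the *ordered* effects. For all distributions with finite variances, the reduction converges to an explicit functional $J\in(0,\infty]$ and never exceeds $2J$. In the normal case $J=\sigma_u^2\log(1+\sigma_u^2/\sigma_e^2)$, although the risk itself is unbounded in $m$. For log-concave errors and every $m$, an additive predictor achieves at least half of the reduction, and a quantile-matching predictor has at most twice the Bayes risk at each rank. Both constants are sharp. In the normal case, linear shrinkage, however tuned, has asymptotically at least twice the optimal risk, while an explicit predictor has excess risk tending to zero when the variances are known.

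*Key words and phrases:* Bayes risk, Hájek projection, order statistics, shrinkage, small area estimation, Wasserstein distance.

## 1. Introduction

Consider the area-level model
$$y_j=\theta_j+e_j,\qquad \theta_j=\mu+u_j,\qquad j=1,\dots,m. \tag{1.1}$$
The $\theta_j$ are iid with distribution $F$ and variance $0<\sigma_u^2<\infty$. The errors $e_j$ are iid with distribution $G$, mean zero and variance $\sigma_e^2<\infty$, and are independent of the $\theta_j$. The targets are $\theta_{(1)}\le\dots\le\theta_{(m)}$, and the risk of a predictor is $E\sum_i(\hat\theta_{(i)}-\theta_{(i)})^2$. Put $\gamma^*=\sigma_u^2/(\sigma_u^2+\sigma_e^2)$.

Malinovsky and Rinott (2010; henceforth MR) studied the predictors $\gamma y_{(i)}+(1-\gamma)\bar y$ and recommended $\gamma=\sqrt{\gamma^*}$ for large $m$. Their benchmark was the posterior mean of $\theta_{(i)}$, and their comparisons with it for $m>2$ were by simulation.

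There is also a benchmark at the other extreme. If $F$ is known, one can predict $\theta_{(i)}$ by $E\theta_{(i)}$ without observing anything. The two benchmarks have risks
$$R_m=\sum_{i=1}^m E\operatorname{Var}(\theta_{(i)}\mid\mathbf y),\qquad T_m=\sum_{i=1}^m\operatorname{Var}(\theta_{(i)}).$$
We call $V_m=T_m-R_m$ the *value of the data*. How large is it, and how much of it can a simple predictor obtain?

For unordered effects in the normal case, the corresponding value is $m\gamma^*\sigma_u^2$. For ordered effects we show that $T_m\to\infty$ but
$$V_m\longrightarrow\sigma_u^2\log(1+\sigma_u^2/\sigma_e^2).$$
Thus when $\sigma_u=\sigma_e=1$, observing all the areas lowers the total risk by about $0.69$ for large $m$. As a result, in the normal model with large $m$, a predictor that uses the data only to estimate $\mu$ and $\sigma_u$ has about half the risk of the best shrinkage predictor. For Laplace and exponential effects with normal errors, in contrast, the data remove a positive limiting fraction of the risk, which we compute.

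Dytso, Cardone and Poor (2019) studied $R_m$, showed that it grows sublinearly, and analyzed simple predictors at low and high noise. The quantity $T_m$ is well understood. Bobkov and Ledoux (2019) showed that it is bounded exactly when $J_2=\int F(1-F)/f$ is finite, where $f$ is the density of $F$. For normal $F$, Berthet and Fort (2020) found the sharp rate $\log\log m$ for the closely related Wasserstein risk of the empirical distribution. See also del Barrio, Giné and Utzet (2005). Our functional $J$ is a conditional version of $J_2$, and it can be finite when $J_2$ is not. The results on $T_m$ therefore do not determine $V_m$. Our results also correct a statement of Berthet and Fort on correlated samples.

Section 2 defines the predictors. Section 3 gives the main results, first for general distributions and then for normal ones. Section 4 treats unknown and unequal variances, and Section 5 treats non-normal effects. Section 6 makes the comparison with Berthet and Fort. All proofs are in Section 7.

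## 2. Predictors

### 2.1 Known distributions

Let $Q$ be the left-continuous quantile function of $F$, and write $\theta_j=Q(U_j)$, with the $U_j$ iid uniform and independent of the errors. For $0<s,t<1$ set
$$D_y(s)=P(U_1\le s\mid y_1=y)-s,\qquad k(s,t)=E\{D_{y_1}(s)D_{y_1}(t)\}.$$

The *additive predictor* is the projection of $\theta_{(i)}$ on sums $\sum_jh_j(y_j)$, in the sense of Hájek (1968). Stigler (1969) used this projection for order statistics observed without error. Let $b_i(s)=\binom{m-1}{i-1}s^{i-1}(1-s)^{m-i}$. Since $P(U_{(i)}\le s\mid y_j)-P(U_{(i)}\le s)=b_i(s)D_{y_j}(s)$, the projection is
$$\hat\theta^{A}_{(i)}=E\theta_{(i)}-\sum_{j=1}^m\int_0^1 b_i(s)D_{y_j}(s)\,dQ(s). \tag{2.1}$$
It depends linearly on the average posterior distribution function, which Shen and Louis (1998) invert to obtain their predictor. Write its risk as $T_m-A_m$, so that $0\le A_m\le V_m$.

The *quantile-matching predictor* is $Q(H(y_{(i)}))$, where $H$ is the distribution function of $y_1$. For normal $F$ and $G$ it equals $\mu+\sqrt{\gamma^*}(y_{(i)}-\mu)$, which is MR's recommendation with $\mu$ known.

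### 2.2 Normal distributions with unknown mean

Let $a_i=EZ_{(i)}$, where $Z_1,\dots,Z_m$ are iid standard normal, and let $\varphi$ and $\Phi$ be their density and distribution function. We compare
$$\hat\theta^{[0]}_{(i)}=\bar y+\sigma_ua_i,\qquad \hat\theta^{[2]}_{(i)}(\gamma)=\gamma y_{(i)}+(1-\gamma)\bar y,\qquad \hat\theta^{[3]}_{(i)}=E_{\mu}(\theta_{(i)}\mid\mathbf y)\big|_{\mu=\bar y},$$
the last two in MR's notation, and a location-equivariant version of (2.1),
$$\hat\theta^{[4]}_{(i)}=\hat\theta^{[0]}_{(i)}-\sum_{j=1}^m\int b_i\big(\Phi(x/\sigma_u)\big)\Big\{\Phi\Big(\frac{x-\gamma^*(y_j-\bar y)}{\varsigma}\Big)-\Phi\Big(\frac{x}{\sigma_u}\Big)\Big\}dx,$$
where $\varsigma^2=\gamma^*(\sigma_e^2+\sigma_u^2/m)$. Their risks are denoted by $r_0$, $r_2(\gamma)$, $r_3$ and $r_4$, and $\gamma^o$ is the minimizer of $r_2$.

## 3. Main results

### 3.1 General distributions F and G

Define
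$$J=J(F,G)=\int_0^1k(s,s)\,Q'(s)^2\,ds$$
if $Q$ is locally absolutely continuous on $(0,1)$, and $J=\infty$ otherwise. When $F$ is supported on an interval on which it has a positive density $f$,
$$J=\int\frac{\operatorname{Var}\{P(\theta_1\le x\mid y_1)\}}{f(x)}\,dx .$$

**Theorem 1.** *Under (1.1), $V_m\le2J$ for every $m$. As $m\to\infty$, $A_m\uparrow J$ and $V_m\to J$.*

When $e_j\equiv0$ we have $J=J_2$, and we recover the criterion of Bobkov and Ledoux. We do not know the best constant in the bound $V_m\le 2J$.

**Corollary 1.** *The value of the data is bounded in $m$ if and only if $J<\infty$. In that case the risk of the additive predictor is $R_m+o(1)$, even if $R_m\to\infty$.*

### 3.2 Log-concave errors

The next two results hold for every $m$ and every $F$, including discrete and heavy-tailed $F$ with finite variance.

**Theorem 2.** *If $G$ has a log-concave density, or if $e_j\equiv0$, then*
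$$A_m\le V_m\le2A_m .$$
*The constant $2$ cannot be lowered, either for normal errors or for $e_j\equiv0$.*

The noiseless case is an inequality for order statistics that appears to be new.

**Corollary 2.** *If $X_1,\dots,X_m$ are iid with finite variance, then*
$$\sum_{i=1}^m\operatorname{Var}X_{(i)}\le2m\sum_{i=1}^m\operatorname{Var}E(X_{(i)}\mid X_1),$$
*and $2$ is the best constant valid for all $m$ and all distributions.*

**Theorem 3.** *If $G$ has a log-concave density, then for every rank $i$,*
$$E\{Q(H(y_{(i)}))-\theta_{(i)}\}^2\le2\,E\operatorname{Var}(\theta_{(i)}\mid\mathbf y).$$
*The constant $2$ cannot be lowered, even for normal $F$ and $G$.*

For $m=1$ this is the known price of requiring a predictor to have the distribution of its target. See Blau and Michaeli (2018) and, for related constraints, Jaffe, Ignatiadis and Sen (2025). For $m>1$ those arguments concern transformations of the whole posterior mean vector. Theorem 3 shows that one scalar map, which does not depend on $m$ or $i$, is enough.

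### 3.3 Normal F and G

Here $0<\gamma^*<1$, and the variances are fixed as $m\to\infty$.

**Corollary 3.** *If $F$ and $G$ are normal, then $J=\sigma_u^2\log(1+\sigma_u^2/\sigma_e^2)$.*

Now let $\mu$ be unknown, and put
$$d_m=\sum_{i=1}^m\operatorname{Var}Z_{(i)}-1,\qquad\psi(\rho)=-\log(1-\rho)-\rho .$$
Then $d_m\sim\log\log m$; this also follows from Lemma 3 below.

**Theorem 4.** *Let $F$ and $G$ be normal with known variances, and let $m\ge2$.*

1. *For every $m$, $r_3\le r_2(\gamma^o)\le r_2(\sqrt{\gamma^*})\le2r_3$. If $\gamma^*\le1/2$, then also $r_0\le r_2(\sqrt{\gamma^*})$.*
2. *We have $r_0=\sigma_e^2+\sigma_u^2d_m$, and as $m\to\infty$,*
$$r_3=\sigma_e^2+\sigma_u^2\{d_m-\psi(\gamma^*)\}+o(1),$$
$$r_2(\gamma^o)=\sigma_e^2+2\sigma_u^2\{d_m-\psi(\sqrt{\gamma^*})\}+o(1).$$
*The last expansion also holds for $r_2(\sqrt{\gamma^*})$, and*
$$\gamma^o=\sqrt{\gamma^*}\Big\{1-\frac{d_m-\psi(\sqrt{\gamma^*})+o(1)}{m-1}\Big\}.$$
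3. *Every predictor $\hat\alpha+\hat\gamma y_{(i)}$, with $\hat\alpha$ and $\hat\gamma$ arbitrary functions of the data common to all ranks, has risk at least $2\sigma_u^2d_m-O(1)$.*
4. *As $m\to\infty$, $r_4-r_3\to0$.*

Parts 1 and 2 say that the recommended predictor is always within a factor two of $\hat\theta^{[3]}$, and that the ratio tends to two. The convergence is very slow, so this does not conflict with simulations at moderate $m$. Part 3 covers plug-in choices of $\gamma$, and the constrained Bayes rules of Louis (1984) and Ghosh (1992). MR's Conjecture 2, and the normal case of their Conjecture 1, are by-products.

## 4. Unknown or unequal variances

The advantage of $\hat\theta^{[0]}$ does not come from knowing $\sigma_u^2$.

**Theorem 5.** *Let $F$ and $G$ be normal, and let $\hat\sigma_u^2=\max\{\sum_j(y_j-\bar y)^2/(m-1)-\sigma_e^2,\,0\}$. As $m\to\infty$, the predictor $\bar y+\hat\sigma_ua_i$ has risk $r_3+O(1)$.*

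This predictor does rely on the normal shape of $F$. When the shape is unknown, the data are also needed to estimate it, and $V_m$ does not measure that use.

The bound of Theorem 1 extends to area-specific sampling errors.

**Theorem 6.** *Suppose in (1.1) that the $e_j$ are independent with known distributions $G_j$. For $m\ge2$,*
$$V_m\le\frac4{m-1}\sum_{j=1}^mJ(F,G_j).$$

For normal effects and normal errors with variances $\sigma_j^2$, the bound is $4\sigma_u^2(m-1)^{-1}\sum_j\log(1+\sigma_u^2/\sigma_j^2)$.

## 5. Non-normal effects

Let $F$ have a log-concave density $f$. Let $\lambda_+\in(0,\infty]$ be the limit of $f/(1-F)$ at the upper end of the support, and $\lambda_-$ the limit of $f/F$ at the lower end. Terms with $\lambda_\pm=\infty$ below are zero.

**Theorem 7.** *Let $F$ have a log-concave density, and let $G$ be normal.*

1. *If $\min(\lambda_-,\lambda_+)<\infty$, then*
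$$T_m\sim(\lambda_-^{-2}+\lambda_+^{-2})\log m,\qquad V_m\sim\sum_{\lambda=\lambda_-,\lambda_+}\frac2{\lambda^2}\,\Phi\Big(-\frac{\lambda\sigma_e}{\sqrt2}\Big)\log m .$$
2. *If $\lambda_-=\lambda_+=\infty$ and $T_m\to\infty$, then $V_m/T_m\to0$.*
3. *If $f(x)\propto\exp(-|x/b|^\alpha)$ with $\alpha>1$, then $J<\infty$.*

The two non-normal examples simulated by MR fall under Part 1. For Laplace effects $V_m/T_m\to2\Phi(-\sigma_e/\sigma_u)$, and for exponential effects $V_m/T_m\to2\Phi(-\sigma_e/(\sqrt2\sigma_u))$. MR observed that linear shrinkage does poorly in the exponential case. By Theorem 3, quantile matching keeps the factor-two guarantee there.

## 6. Comparison with Berthet and Fort (2020)

Let $(Z_j,Z'_j)$ be iid standard normal pairs with correlation $0<\rho<1$, and put $W_m=\sum_i(Z_{(i)}-Z'_{(i)})^2$. This is $m$ times the squared quadratic Wasserstein distance between the two samples. With $\rho=\sqrt{\gamma^*}$, $\sigma_u^2W_m$ is distributed as the loss of the quantile-matching predictor.

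Theorem 5 in the arXiv version of Berthet and Fort states that $W_m$ has a finite limit in distribution. Our results give a different answer.

**Corollary 4.** *For $0<\rho<1$, $EW_m=2\sum_i\operatorname{Var}Z_{(i)}+2\log(1-\rho)+o(1)$, and $W_m/\log\log m\to2$ in probability.*

Their argument needs $\int P(Z_1\le x<Z_1')/\varphi(x)\,dx$ to be finite. By (7.6) below, this integral is the divergent integral $\int\Phi(1-\Phi)/\varphi$ minus the finite number $-\log(1-\rho)$. Their one-sample theorem is not affected.

## 7. Appendix: Proofs

Write $w(s)=s(1-s)$, so that $0\le k(s,s)\le w(s)$. Fix $s,t$ and a possible value $c$ of a copula at $(s,t)$. Let $S_n$ be a sum of $n$ independent steps, equal to $1$ with probability $p=t-c$, to $-1$ with probability $q=s-c$, and to $0$ otherwise. Set
$$P_h=P(S_{m-1}=h),\qquad B(s,t;c)=mP_0 .$$
For $p,q>0$, exponential tilting and Fourier inversion give
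$$P_h=\Big(\frac pq\Big)^{h/2}\frac1\pi\int_0^\pi(1-p-q+2\sqrt{pq}\cos x)^{m-1}\cos hx\,dx. \tag{7.1}$$

The first lemma uses Hoeffding's covariance identity, which Papadatos (1995) also applied to order statistics. Its monotonicity assertion is a case of the concordance inequality of Tchen (1980).

**Lemma 1.** *Let $(U_j,U_j')$, $j\le m$, be iid pairs whose distribution function is a copula $C$. Each $\operatorname{Cov}\{Q(U_{(i)}),Q(U'_{(i)})\}$ is nondecreasing in $C$ in the pointwise order, and the sum of these covariances is*
$$\iint\int_{st}^{C(s,t)}B(s,t;c)\,dc\,dQ(s)\,dQ(t).$$

**Proof.** Let $N=\#\{j:U_j\le s\}$ and $N'=\#\{j:U'_j\le t\}$. By Hoeffding's identity, the $i$th covariance is the absolutely convergent integral of
$$P(N\ge i,N'\ge i)-P(N\ge i)P(N'\ge i)$$
with respect to $dQ(s)\,dQ(t)$. This expression is a polynomial in $c=C(s,t)$ that vanishes at $c=st$.

Raising $c$ adds mass to the two concordant cells of each pair and removes the same mass from the two discordant cells. The derivative in $c$ is therefore $m$ times the probability that both counts, taken over $m-1$ pairs, equal $i-1$. These derivatives are nonnegative, and their sum over $i$ is $B(s,t;c)$. ∎

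Now take $U'_j$ to be conditionally independent copies of the $U_j$ given $\mathbf y$. The copula is $C^*(s,t)=st+k(s,t)$, and the $i$th covariance is $\operatorname{Var}E(\theta_{(i)}\mid\mathbf y)$. Put
$$B_\tau(s,t)=B\big(s,t;\,st+\tau k(s,t)\big),\qquad\bar B=\int_0^1B_\tau\,d\tau .$$
These kernels are symmetric, and $B_0(s,t)=m\sum_ib_i(s)b_i(t)$. Lemma 1 and (2.1) give
$$V_m=\iint k\,\bar B\,dQ\,dQ,\qquad A_m=\iint k\,B_0\,dQ\,dQ. \tag{7.2}$$
Fubini's theorem applies in the second formula because $\int|D_{y_1}|\,dQ\le E(|\theta_1|\mid y_1)+E|\theta_1|$, which is square integrable.

**Lemma 2.** *(a) For all $m,s,\tau$, $\int_0^1B_\tau(s,t)\,dt\le2$.*

*(b) Along any sequence $(m,s)$ with $mw(s)\to\infty$, and with $\eta=\{mw(s)\}^{-1/3}$,*
$$\sup_\tau\int_{|t-s|>\eta w(s)}B_\tau(s,t)\,dt\to0,\qquad\limsup\int_0^1\bar B(s,t)\,dt\le1 .$$

**Proof.** Fix $s$ and $\tau$, and let $c(t)=st+\tau k(s,t)$. This is a section of a copula, so it is Lipschitz with $0\le c'\le1$. Let $\Psi_h(t)=P(S_m\ge h)$. Its partial derivatives in $p$ and $q$ are $mP_{h-1}$ and $-mP_h$. Hence, for almost every $t$,
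$$\Psi_h'=m\{(1-c')P_{h-1}+c'P_h\}\ge0. \tag{7.3}$$
In particular $mP_0\le\Psi_0'+\Psi_1'$. Each $\Psi_h$ takes values in $[0,1]$, so (a) follows.

For (b), write $w=w(s)$, $\delta=t-s=p-q$ and $n=m-1$. Since $q\le s$ and $p\le1-s$, we have $p+q\le4w+|\delta|$. If $|\delta|>\eta w$ and $\eta\le1$, then by (7.1),
$$P_0\le\{1-(\sqrt p-\sqrt q)^2\}^n\le\exp\Big\{-\frac{n\delta^2}{2(p+q)}\Big\}\le e^{-n\eta|\delta|/10}.$$
The first integral in (b) is thus at most $40\eta^{-1}e^{-1/(20\eta)}$, which tends to zero.

Next fix $\tau<1$ and let $|\delta|\le\eta w$, with $\eta\le1/2$. Each cell probability is at least $1-\tau$ times its value under independence. So
$$p,q\ge(1-\tau)w/2,\qquad1-p-q\ge(1-\tau)/4 .$$
Put $g=2\sqrt{pq}/(1-p-q+2\sqrt{pq})$. Uniformly in such $t$, we have $p/q\to1$, $ng\to\infty$ and $1-g\ge(1-\tau)/4$. Also
$$|1-g(1-\cos x)|^n\le\exp\{-ng(1-g)(1-\cos x)\}.$$
Substituting $x=z/\sqrt{ng}$ and using dominated convergence, we get for $h=0,1$,
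$$\sqrt{ng}\int_0^\pi\{1-g(1-\cos x)\}^n\cos hx\,dx\to\int_0^\infty e^{-z^2/2}dz .$$
By (7.1), $P_1/P_0\to1$ uniformly in such $t$, and (7.3) gives $mP_0\le(1+o(1))\Psi_1'$ there. Therefore $\limsup\int B_\tau(s,t)\,dt\le1$ for each $\tau<1$. Integrate over $\tau$, using (a) and the reverse Fatou lemma. ∎

**Proof of Theorem 1.** Let $L_l$ be the orthonormal Legendre polynomials on $[0,1]$. The function $B_0$ is the Bernstein–Durrmeyer kernel, which has the expansion (Derriennic (1981))
$$B_0(s,t)=\sum_{l\ge0}\beta_{m,l}L_l(s)L_l(t),\qquad\beta_{m,l}=\prod_{j=1}^l\frac{m-j}{m+j}.$$
Since $\beta_{m,l}\uparrow1$ as $m\to\infty$,
$$A_m\uparrow E\sum_{l\ge0}\Big(\int L_lD_{y_1}\,dQ\Big)^2 .$$
The series is the squared $L^2$ norm of the density of the finite signed measure $D_{y_1}dQ$, and it is infinite if there is no square integrable density. If $Q$ is locally absolutely continuous, the limit is therefore $J$.

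Otherwise $dQ$ has a nonzero singular part. For every $s$,
$$\operatorname{Cov}\{D_{y_1}(s),y_1\}=\operatorname{Cov}\{1(U_1\le s),Q(U_1)\}<0,$$
so $E|D_{y_1}(s)|>0$. Hence $D_{y_1}dQ$ has a nonzero singular part with positive probability, and the limit is $\infty=J$.

As $V_m\ge A_m$, it remains to bound $V_m$ from above when $J<\infty$. By the Cauchy–Schwarz inequality,
$$2|k(s,t)|Q'(s)Q'(t)\le k(s,s)Q'(s)^2+k(t,t)Q'(t)^2 .$$
By (7.2) and the symmetry of $\bar B$,
$$V_m\le\int_0^1k(s,s)Q'(s)^2\int_0^1\bar B(s,t)\,dt\,ds. \tag{7.4}$$
Lemma 2(a) gives $V_m\le2J$. Lemma 2(b) and the reverse Fatou lemma give $\limsup V_m\le J$. ∎

Corollary 1 follows, since the excess risk of the additive predictor is $V_m-A_m$.

**Proof of Theorem 2.** If $G$ has a log-concave density, the likelihood has a monotone likelihood ratio, so $D_y(s)$ is nonincreasing in $y$. The same is true when $e_j\equiv0$. Hence $k\ge0$, and by (7.2) it suffices to prove $\bar B\le2B_0$ pointwise.

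Let $st\le c<\min(s,t)$. In (7.1) with $h=0$, substitute $z=p+q-2\sqrt{pq}\cos x$. Then
$$(dz/dx)^2=4z(c_z-c),\qquad c_z=\frac{s+t}2-\frac z4-\frac{(t-s)^2}{4z},$$
and $z$ ranges over $\{z>0:c_z>c\}$. Because $c\ge st$, this range lies below
$$(\sqrt p+\sqrt q)^2\le\big\{\sqrt{t(1-s)}+\sqrt{s(1-t)}\big\}^2\le1 .$$
Consequently
$$B(s,t;c)=\frac m{2\pi}\int_0^1\frac{(1-z)^{m-1}}{\sqrt z}\,\frac{1(c_z>c)}{\sqrt{c_z-c}}\,dz. \tag{7.5}$$
This is a mixture of inverse square roots with a nonnegative weight that does not depend on $c$. For $a>0$ and $k>0$,
$$\int_0^1\frac{1(a>\tau k)}{\sqrt{a-\tau k}}\,d\tau=\frac{2\{\sqrt a-\sqrt{(a-k)_+}\}}k\le\frac2{\sqrt a}.$$
Taking $a=c_z-st$ in (7.5) gives $\bar B\le2B_0$. The case $k(s,t)=0$ is trivial.

For sharpness, let $F$ be uniform on $\{0,1\}$, so that $dQ$ is a unit mass at $1/2$. Put $\kappa=4k(1/2,1/2)$. At $s=t=1/2$ the steps are symmetric with variance $(1-\tau\kappa)/2$. The local limit theorem gives $B_\tau/B_0\to(1-\tau\kappa)^{-1/2}$ for $\tau<1$. By Fatou's lemma,
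$$\liminf_{m\to\infty}V_m/A_m\ge2/(1+\sqrt{1-\kappa}).$$
Finally, $\kappa=1$ if $e_j\equiv0$, and $\kappa\to1$ for normal errors as $\sigma_e\to0$. ∎

Corollary 2 is the case $e_j\equiv0$, in which $V_m=T_m$.

**Proof of Theorem 3.** The variables $H(y_j)$ are uniform. Let $C^\circ$ be the copula of $(U_1,H(y_1))$, and write $\pi_y(s)=s+D_y(s)$. As $\pi_y(s)$ is nonincreasing in $y$, there is a constant $a$ such that, almost surely,
$$\{\pi_{y_1}(s)-a\}\,\{1(H(y_1)\le t)-\pi_{y_1}(t)\}\ge0 .$$
The second factor has mean zero, so taking expectations gives $C^\circ\ge C^*$.

The predictor $Q(H(y_{(i)}))$ has the distribution of $\theta_{(i)}$. By Lemma 1, its covariance with $\theta_{(i)}$ is at least $\operatorname{Var}E(\theta_{(i)}\mid\mathbf y)$. Its mean square error is therefore at most
$$2\operatorname{Var}\theta_{(i)}-2\operatorname{Var}E(\theta_{(i)}\mid\mathbf y)=2E\operatorname{Var}(\theta_{(i)}\mid\mathbf y).$$
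For sharpness, take normal $F$ and $G$. The total risk is asymptotic to $2\sigma_u^2\log\log m$ by Corollary 4, whereas $R_m\le T_m\sim\sigma_u^2\log\log m$. ∎

**Proof of Corollary 3.** For a standard normal pair with correlation $r$, the derivative in $r$ of $P(Z_1\le x,Z_1'\le x)$ is the joint density at $(x,x)$. Hence
$$\int\frac{P(Z_1\le x,Z'_1\le x)-\Phi(x)^2}{\varphi(x)}dx=\int_0^\rho\!\!\int\frac{e^{-x^2(1-r)/\{2(1+r)\}}}{\sqrt{2\pi(1-r^2)}}\,dx\,dr=\int_0^\rho\frac{dr}{1-r}. \tag{7.6}$$
Two conditionally independent posterior draws of $\theta_1$ form a normal pair with correlation $\gamma^*$. So $J=-\sigma_u^2\log(1-\gamma^*)$. ∎

**Proof of Theorem 4.** Take $\mu=0$. A tilde denotes subtraction of the sample mean, and $\tilde Z$ denotes the ordered vector $(Z_{(i)}-\bar Z)_{i\le m}$. Sample means are independent of the residuals. For pairs with correlation $r$, define
$$K_m(r)=\sum_i\operatorname{Cov}(\tilde Z_{(i)},\tilde Z'_{(i)})=\sum_i\operatorname{Cov}(Z_{(i)},Z'_{(i)})-r,\qquad d_m(r)=d_m-K_m(r).$$
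Then $K_m(1)=d_m$. Theorem 1 and Corollary 3, applied with $\gamma^*=r$, give
$$K_m(r)\to\psi(r),\qquad0<r<1. \tag{7.7}$$
The Hermite expansion shows that $K_m$ is a power series with nonnegative coefficients and no constant term. It has no linear term either, since by symmetry $\operatorname{Cov}(\tilde Z_{(i)},Z_j)=\operatorname{Cov}(\tilde Z_{(i)},\bar Z)=0$. Hence $d_m(r)$ is nonincreasing, and $d_m(r)\ge(1-r^2)d_m$.

A predictor $\bar y+\delta_i(\tilde{\mathbf y})$ has risk $\sigma_e^2+E\sum_i(\delta_i-\tilde\theta_{(i)})^2$. The minimizing choice $\delta_i=E(\tilde\theta_{(i)}\mid\tilde{\mathbf y})$ gives $\hat\theta^{[3]}$. Therefore
$$r_0=\sigma_e^2+\sigma_u^2d_m,\qquad r_3=\sigma_e^2+\sigma_u^2d_m(\gamma^*).$$
From now on let $\rho=\sqrt{\gamma^*}$, $Z_j=\theta_j/\sigma_u$ and $Z'_j=\rho y_j/\sigma_u$. These pairs have correlation $\rho$. Since $E|\tilde Z|^2=m-1$ and $E\langle\tilde Z,\tilde Z'\rangle=m-1-d_m(\rho)$,
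$$r_2(\gamma)=\sigma_e^2+\sigma_u^2\{(m-1)(\gamma/\rho-1)^2+2(\gamma/\rho)\,d_m(\rho)\}.$$
Thus
$$r_2(\rho)=\sigma_e^2+2\sigma_u^2d_m(\rho),\qquad\frac{\gamma^o}\rho=1-\frac{d_m(\rho)}{m-1},\qquad r_2(\gamma^o)=r_2(\rho)-\frac{\sigma_u^2d_m(\rho)^2}{m-1}.$$
Part 1 follows from $(1-\gamma^*)d_m\le d_m(\rho)\le d_m(\gamma^*)$. Part 2 follows from (7.7) and $d_m^2/m\to0$.

For Part 3, put $\Delta=\tilde Z-\tilde Z'$, so that $E|\Delta|^2=2d_m(\rho)$. Sorting and centering are contractions, so $|\Delta|$ is a 2-Lipschitz function of $2m$ independent standard normal variables. The Gaussian Poincaré inequality gives
$$\operatorname{Var}(|\Delta|^2)\le16E|\Delta|^2. \tag{7.8}$$
For any $\hat\alpha$ and $\hat\gamma$, the loss is at least $\sigma_u^2$ times the squared distance from $\tilde Z$ to the line spanned by $\tilde Z'$. This squared distance is
$$|\Delta|^2-\langle\Delta,\tilde Z'\rangle^2/|\tilde Z'|^2 .$$
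Now $2\langle\Delta,\tilde Z'\rangle=|\tilde Z|^2-|\tilde Z'|^2-|\Delta|^2$, which has second moment $O(m)$. So the subtracted term contributes $O(1)$ in expectation on the event $|\tilde Z'|^2\ge m/2$. The complement has probability $O(1/m)$, and there the term is at most $|\Delta|^2$. By (7.8) and the Cauchy–Schwarz inequality, its contribution is $o(1)$. This proves Part 3.

For Part 4, the conditional law of $\theta_j$ given $\tilde{\mathbf y}$ is $N(\gamma^*\tilde y_j,\varsigma^2)$. Hence
$$\hat\theta^{[4]}_{(i)}=\bar y+E(\hat\theta^A_{(i)}\mid\tilde{\mathbf y}),\qquad\hat\theta^{[3]}_{(i)}=\bar y+E\{E(\theta_{(i)}\mid\mathbf y)\mid\tilde{\mathbf y}\}.$$
By orthogonality, Jensen's inequality and Theorem 1,
$$r_4-r_3=E\sum_i(\hat\theta^{[4]}_{(i)}-\hat\theta^{[3]}_{(i)})^2\le V_m-A_m\to0.\qquad∎$$

**Proof of Corollary 4.** We have $W_m=|\Delta|^2+m(\bar Z-\bar Z')^2$, and the last term has mean $2(1-\rho)$. Apply (7.7) for the expectation, and (7.8) with Chebyshev's inequality for the convergence in probability. ∎

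**Proof of Theorem 5.** Let $\mathbf a=(a_i)$ and $X=\tilde Z-\mathbf a$. The risk equals
$$r_0+|\mathbf a|^2E(\hat\sigma_u-\sigma_u)^2-2\sigma_uE\{(\hat\sigma_u-\sigma_u)\langle\mathbf a,X\rangle\}.$$
Here $|\mathbf a|^2\le m$, and $E(\hat\sigma_u-\sigma_u)^2\le E(\hat\sigma_u^2-\sigma_u^2)^2/\sigma_u^2=O(1/m)$. The Poincaré inequality gives $E\langle\mathbf a,X\rangle^2\le|\mathbf a|^2$. So the risk is $r_0+O(1)$, and $r_0=r_3+O(1)$ by Theorem 4. ∎

**Proof of Theorem 6.** Define $k_j$ from $G_j$, and give the $j$th pair the copula $st+\tau k_j(s,t)$. Let $S^{(j)}$ be the sum of all steps except the $j$th, and $S^{(j,l)}$ the sum of all except the $j$th and $l$th. Differentiating in $\tau$ as in Lemma 1 gives
$$V_m=\sum_j\iint k_j(s,t)\int_0^1P(S^{(j)}=0)\,d\tau\,dQ(s)\,dQ(t).$$
Let $\Psi_h(t)=P(S^{(j)}\ge h)$. The argument for (7.3), applied to each step separately, gives
$$\sum_{h=-1}^2\Psi_h'\ge\sum_{l\ne j}P(|S^{(j,l)}|\le1)\ge(m-1)P(S^{(j)}=0).$$
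Thus $\int_0^1P(S^{(j)}=0)\,dt\le4/(m-1)$. Conclude as in (7.4). ∎

For Theorem 7 we need a truncated form of Theorem 1. Put
$$T_m^*=\int_{mw(s)\ge1}w(s)Q'(s)^2ds,\qquad V_m^*=\int_{mw(s)\ge1}k(s,s)Q'(s)^2ds .$$

**Lemma 3.** *Let $F$ have a log-concave density, and let $G$ be arbitrary. If $T_m^*\to\infty$, then $V_m=V_m^*+o(T_m^*)$ and $T_m\sim T_m^*$. Otherwise $T_m$ is bounded.*

For normal $F$, the relation $\varphi(\Phi^{-1}(s))\sim s\sqrt{2\log(1/s)}$ as $s\to0$ gives $T_m^*\sim\sigma_u^2\log\log m$.

**Proof.** The assertions on $T_m$ follow from the assertion on $V_m$ and Theorem 1, both applied with $e_j\equiv0$.

The function $1/Q'=f\circ Q$ is positive and concave. Hence $M=\sup wQ'<\infty$, and
$$|Q'(t)/Q'(s)-1|\le2\eta\quad\text{if }|t-s|\le\eta w(s),\ \eta\le1/2. \tag{7.9}$$
Fix $\Lambda\ge8$. For large $m$, let $I=\{s:mw(s)\ge\Lambda\}=[s_0,1-s_0]$, where $s_0\le2\Lambda/m$. Below, $\epsilon_\Lambda$ denotes quantities that do not depend on $m$ and tend to zero as $\Lambda\to\infty$. The bound $wQ'^2\le M^2/w$ shows that
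$$\int_{1\le mw\le2\Lambda}wQ'^2\,ds\le8M^2\Lambda. \tag{7.10}$$

Write $Q=Q_1+Q_2$, where $Q_1'=Q'1_I$ and $Q_2=0$ on $I$. Keep the law of $(U_j,y_j)$ fixed, and regard $V_m$ and $A_m$ as functionals of $Q$. Then $\sqrt{V_m}$ is a seminorm. For $s<s_0$ we have $|Q_2(s)|\le2M\log(s_0/s)$, and similarly near $1$. So
$$V_m(Q_2)\le mEQ_2(U_1)^2\le32M^2\Lambda .$$
It therefore suffices to show that $|V_m(Q_1)-V_m^*|\le\epsilon_\Lambda T_m^*+O_\Lambda(1)$.

The upper bound follows from (7.4) and Lemma 2(b). For the lower bound, let $\xi_s=D_{y_1}(s)Q_1'(s)$, and let $\|\cdot\|$ be the $L^2(P)$ norm. The kernel $B_0$ is symmetric and integrates to one in each variable. Hence
$$V_m(Q_1)\ge A_m(Q_1)\ge\int\|\xi_s\|^2ds-\iint_{s\in I,\ w(t)\le w(s)}B_0(s,t)\|\xi_s-\xi_t\|^2ds\,dt .$$
By (7.10), the first term is $V_m^*-O_\Lambda(1)$. Put $\eta=\Lambda^{-1/3}$, and split the double integral into three parts.

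- Suppose $|t-s|>\eta w(s)$. Then also $|t-s|>\eta w(t)$. Use $\|\xi_s-\xi_t\|^2\le2\|\xi_s\|^2+2\|\xi_t\|^2$ and the first assertion of Lemma 2(b). This part is at most $\epsilon_\Lambda T_m^*$.
- Suppose $|t-s|\le\eta w(s)$ and $t\in I$. The bound $\|D_{y_1}(s)-D_{y_1}(t)\|^2\le|t-s|$ and (7.9) give $\|\xi_s-\xi_t\|^2\le16\eta\,w(s)Q'(s)^2$. This part is at most $16\eta T_m^*$.
- Suppose $|t-s|\le\eta w(s)$ and $t\notin I$. Then $mw(s)\le2\Lambda$, and this part is $O_\Lambda(1)$ by (7.10).

Let $m\to\infty$ and then $\Lambda\to\infty$. ∎

**Proof of Theorem 7.** We find the limit of $k(s,s)/w(s)$ as $s\to1$; the other end is symmetric. Let $x=Q(s)$, $\bar F=1-F$ and $\Pi_x(z)=P(\theta_1>x\mid y_1=x+z)$. Then
$$\frac{k(s,s)}{1-s}=E\{\Pi_x(y_1-x)\mid\theta_1>x\}-(1-s). \tag{7.11}$$
The hazard rate $\lambda(x)=f(x)/\bar F(x)$ increases to $\lambda_+$.

Suppose first that $\lambda=\lambda_+<\infty$. Then $f(x+v)/\bar F(x)\to\lambda e^{-\lambda v}$ for every real $v$, and this ratio is at most $\lambda e^{\lambda|v|}$. By dominated convergence, $\Pi_x(z)\to\Phi((z-\lambda\sigma_e^2)/\sigma_e)$. Likewise, the density of $y_1-x$ given $\theta_1>x$ converges to that of $\mathcal E+e_1$, where $\mathcal E$ is an independent exponential variable with rate $\lambda$.

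By Scheffé's lemma, (7.11) tends to $P(\mathcal E+Y>0)$, where $Y\sim N(-\lambda\sigma_e^2,2\sigma_e^2)$ is independent of $\mathcal E$. This probability is
$$P(Y>0)+E(e^{\lambda Y};Y<0)=2\Phi(-\lambda\sigma_e/\sqrt2).$$

Suppose next that $\lambda_+=\infty$. Then $\zeta=\bar F(x)/\{F(x)-F(x-1)\}\to0$, and Bayes' formula gives
$$\Pi_x(z)\le\zeta\exp\{(|z|+1)^2/(2\sigma_e^2)\}.$$
Given $\theta_1>x$, the excess $\theta_1-x$ is stochastically smaller than an exponential variable with rate $\lambda(x)$. So $y_1-x$ has exponential tails, uniformly as $s\to1$. Splitting at $|z|+1=\sigma_e\sqrt{\log(1/\zeta)}$, we get, for some constants $c_1,c_2>0$,
$$\frac{k(s,s)}{1-s}\le\sqrt\zeta+c_1\exp\{-c_2\sqrt{\log(1/\zeta)}\}\to0. \tag{7.12}$$

In either case $(1-s)w(s)Q'(s)^2\to\lambda_+^{-2}$. Parts 1 and 2 now follow from Lemma 3.

In Part 3, $\lambda(x)\ge\alpha x^{\alpha-1}/b^\alpha$ for $x>0$, and $1/\zeta\ge e^{\lambda(x-1)}-1$. The integrand of $J$ in the variable $x$ is $k(s,s)/\{(1-s)\lambda(x)\}$. By (7.12), it is $O(\exp\{-c_3x^{(\alpha-1)/2}\})$ for some $c_3>0$. Hence $J<\infty$. ∎

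## References

Berthet, P. and Fort, J.-C. (2020). Exact rate of convergence of the mean Wasserstein distance between the empirical and true Gaussian distribution. arXiv:2001.09817.

Blau, Y. and Michaeli, T. (2018). The perception-distortion tradeoff. *Proc. IEEE Conference on Computer Vision and Pattern Recognition*, 6228–6237.

Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.* **261**, no. 1259.

del Barrio, E., Giné, E. and Utzet, F. (2005). Asymptotics for $L_2$ functionals of the empirical quantile process, with applications to tests of fit based on weighted Wasserstein distances. *Bernoulli* **11**, 131–189.

Derriennic, M. M. (1981). Sur l'approximation de fonctions intégrables sur $[0,1]$ par des polynômes de Bernstein modifiés. *J. Approx. Theory* **31**, 325–343.

Dytso, A., Cardone, M. and Poor, H. V. (2019). Estimating noisy order statistics. arXiv:1901.06294.

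Ghosh, M. (1992). Constrained Bayes estimation with applications. *J. Amer. Statist. Assoc.* **87**, 533–540.

Hájek, J. (1968). Asymptotic normality of simple linear rank statistics under alternatives. *Ann. Math. Statist.* **39**, 325–346.

Jaffe, A. Q., Ignatiadis, N. and Sen, B. (2025). Constrained denoising, empirical Bayes, and optimal transport. arXiv:2506.09986.

Louis, T. A. (1984). Estimating a population of parameter values using Bayes and empirical Bayes methods. *J. Amer. Statist. Assoc.* **79**, 393–398.

Malinovsky, Y. and Rinott, Y. (2010). Prediction of ordered random effects in a simple small area model. *Statist. Sinica* **20**, 697–714. arXiv:0909.4551.

Papadatos, N. (1995). Maximum variance of order statistics. *Ann. Inst. Statist. Math.* **47**, 185–193.

Shen, W. and Louis, T. A. (1998). Triple-goal estimates in two-stage hierarchical models. *J. Roy. Statist. Soc. Ser. B* **60**, 455–471.

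Stigler, S. M. (1969). Linear functions of order statistics. *Ann. Math. Statist.* **40**, 770–788.

Tchen, A. H. (1980). Inequalities for distributions with given marginals. *Ann. Probab.* **8**, 814–827.
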